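\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Truthful Fair Division under Stochastic Valuations:\\ A Short Proof for Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic, dominant-strategy incentive compatible (DSIC) mechanisms that divide all of $m$ indivisible items between two additive agents without money. Values are drawn i.i.d.\ from a nonnegative, bounded, atomless distribution. Halpern, Psomas, and Zhang (2026) showed that, as $m$ grows, the best approximation to expected welfare achievable for all such distributions is $\frac{2+\sqrt2}{4}$. They also showed that this ratio is compatible with envy-freeness with high probability. Their impossibility proof relies on the full characterization of two-agent DSIC mechanisms, followed by a case analysis.

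We give a short, self-contained proof that needs neither. For valuations without ties, we show that the change in a DSIC allocation caused by interchanging the two reports $u$ and $v$ has the form $\chi(u)-\chi(v)$. It follows at once that, for every $m$ and every such distribution with mean $\mu$, expected welfare per item is at most $\E[\max(X,\mu)]$, where $X$ is a single draw. This bound is asymptotically attained for each distribution. We also derive the matching two-agent guarantees, with and without envy-freeness, from one quadratic inequality.
\end{abstract}

\section{Introduction}

We study how much welfare a truthful mechanism can obtain when it divides indivisible items between two additive agents and cannot charge payments. In the worst case, deterministic truthful mechanisms that allocate every item offer very weak fairness guarantees \citep{ABCM17}. \citet{HPZ26} showed that random instances are much kinder. When values are i.i.d.\ and items are plentiful, a DSIC mechanism can be envy-free with high probability while collecting a fraction
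\[
\alpha=\frac{2+\sqrt2}{4}\approx 0.854
\]
of the optimal expected welfare. Moreover, no larger fraction can be guaranteed.

The optimality of $\alpha$ is the hard part, since it concerns every DSIC mechanism. The existing proof, which is the only one we know of, starts from the theorem of \citet{ABCM17} that every such mechanism splits into picking components and exchange components. That theorem has a long and technical proof. The components are then analyzed on one particular distribution. Exchanges require separate estimates for low and high values, a comparison of hypergeometric and binomial variables, and a special argument for one-for-one trades.

Expected welfare, however, depends on much less than the whole mechanism. Since the agents are identically distributed, it depends only on how the allocation changes when their reports are interchanged. We show that this change can be described directly from the incentive constraints.

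\subsection{Our Contribution}

Throughout, there are two agents, mechanisms are deterministic and allocate every item, and values are i.i.d.\ from a nonnegative, bounded, atomless distribution. Let $f(u,v)\in\{0,1\}^m$ indicate the first agent's bundle at reports $(u,v)$. Our key step (Lemma~\ref{lem:swap}) is that every DSIC mechanism satisfies
\[
f(u,v)-f(v,u)=\chi(u)-\chi(v)
\]
on valuations without ties, for some function $\chi$ with values in $\{0,1\}^m$. A three-line computation then bounds expected welfare per item by $\E[\max(X,\mu)]$, where $X$ is one draw and $\mu$ is its mean (Proposition~\ref{prop:upper}). Evaluating this on the distribution of \citet{HPZ26} proves their impossibility theorem, with one distribution for all $m$ (Theorem~\ref{thm:neg}).

We then reprove their two positive results for two agents. A single mechanism achieves $\alpha$ for every distribution once $m$ is large enough (Proposition~\ref{prop:match}). A mechanism tuned to the distribution does so while being envy-free with high probability (Theorem~\ref{thm:ef}). Both follow from the law of large numbers and the inequality $(y-2r)^2\ge0$.

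These three statements are, respectively, Theorem~3.1, Proposition~3.3, and Theorem~3.7 of \citet{HPZ26}. Our proofs use no result from that paper or from \citet{ABCM17}. They also give something more: the asymptotically optimal DSIC welfare for each individual distribution (Corollary~\ref{cor:exact}). We do not revisit the results of \citet{HPZ26} on more than two agents or on Bayesian incentive compatibility.

\subsection{Related Work}

\paragraph{Incentives in Fair Division.}
Lemma~\ref{lem:swap} can be read off from the characterization of \citet{ABCM17} by inspecting each type of component. Our contribution is to identify it as all that is needed, and to prove it directly. The method of changing preferences one adjacent swap at a time, and comparing the effects of two agents' swaps, goes back to the analysis of strategyproof voting lotteries by \citet{Gib77}.

For divisible items, \citet{GC10} introduced \emph{swap-dictatorial} mechanisms, in which a fair coin selects an agent to choose from a fixed menu. \citet{HSTZ11} showed that, for two agents and two divisible items, symmetric strategyproof mechanisms that are twice continuously differentiable have this form; see also \citet{Che16}. Lemma~\ref{lem:swap} is a discrete counterpart of that result for any number of items.

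\paragraph{Asymptotic Fair Division.}
\citet{DGKPS14} began the study of envy-freeness under random values. \citet{GNS25} obtained envy-freeness with high probability from a randomized mechanism that is truthful in expectation. From \citet{HPZ26} we take the model, the hard distribution, and the Pick-$r$ mechanisms. We also use their ideas of comparing Pick-$r$ with a threshold rule and of adjusting $r$ when the first agent is envious. They observed the link with i.i.d.\ prophet inequalities, where the constant $\alpha$ is due to \citet{HK82}.

\section{Model}

There are two agents and $m\ge1$ items. The agents have additive valuations $u,v\in\R^m_{\ge0}$. We identify a bundle with its indicator vector and write $\one$ for the all-ones vector. A \emph{mechanism} is a map $f$ from pairs of reports to $\{0,1\}^m$. Agent~1 receives $f(u,v)$ and agent~2 receives $\one-f(u,v)$. The mechanism is \emph{DSIC} if, for all $u,u',v,v'$,
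\[
u\cdot f(u,v)\ge u\cdot f(u',v)
\qquad\text{and}\qquad
v\cdot(\one-f(u,v))\ge v\cdot(\one-f(u,v')).
\]

All $2m$ values are drawn independently from a distribution $\D$. As in \citet{HPZ26}, we call $\D$ \emph{valid} if it is nonnegative, bounded, and continuous (that is, atomless, so its variance is nonzero). Let $X,X'$ be independent draws from $\D$, and set $\mu=\E[X]$ and $\OPT=\E[\max(X,X')]$. The expected welfare of $f$ is
\[
\sw(f)=\E\bigl[u\cdot f(u,v)+v\cdot(\one-f(u,v))\bigr],
\]
and the optimal expected welfare is $m\,\OPT$. We say that $f$ achieves a \emph{$c$-approximation} if $\sw(f)\ge c\,m\,\OPT$.

An allocation is \emph{envy-free} if each agent values her own bundle at least as much as the other's. An event holds \emph{with high probability} if its probability tends to $1$ as $m\to\infty$ with $\D$ fixed. We write $x^+=\max(x,0)$.

\section{DSIC Mechanisms}

\subsection{Two Agents}

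We start with the impossibility result.

\begin{theorem}\label{thm:neg}
For every $\varepsilon>0$ there is a valid distribution $\D$ such that, for every $m\ge1$, no DSIC mechanism for two agents achieves an $(\alpha+\varepsilon)$-approximation.
\end{theorem}

The proof looks at the places where an agent becomes indifferent between two bundles. A \emph{wall} is a hyperplane $\{x\in\R^m: d\cdot x=0\}$ with $d\in\{-1,0,1\}^m\setminus\{0\}$. A valuation is \emph{generic} if its coordinates are positive and it lies on no wall. The walls cut the generic valuations into finitely many open convex \emph{cells}. Two cells are \emph{adjacent across $H$} if $H$ is the only wall that separates them.

Any two cells $U,U'$ are joined by a \emph{walk}: a sequence of successively adjacent cells that crosses only walls separating $U$ from $U'$. To see this, fix $x\in U$. For distinct walls $H,K$, the span of $x$ and $H\cap K$ has dimension at most $m-1$. Hence some $y$ in the open set $U'$ avoids all these spans. The segment from $x$ to $y$ meets only the walls separating its endpoints, and it meets them one at a time.

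\begin{lemma}\label{lem:swap}
For every DSIC mechanism $f$ for two agents, there is a map $\chi$ from generic valuations to $\{0,1\}^m$ such that, for all generic $u$ and $v$,
\[
f(u,v)-f(v,u)=\chi(u)-\chi(v).
\]
\end{lemma}

For example, suppose each agent is endowed with a fixed bundle, and the two bundles are exchanged when both agents gain. Then $\chi(u)$ is the endowment that $u$ prefers.

The idea of the proof is that when a report crosses a wall, the allocation can only move perpendicularly to that wall. The interaction between crossings of two different walls must be perpendicular to both, so it vanishes.

\begin{proof}
Let $\Delta(u,v)=f(u,v)-f(v,u)$. Then $\Delta(v,u)=-\Delta(u,v)$ and $\Delta(u,u)=0$.

\medskip\noindent\textbf{Crossing One Wall.}
Let $u,u',v$ be generic, and let $d$ be either of the vectors
\[
f(u,v)-f(u',v),\qquad f(v,u')-f(v,u).
\]
In both cases, $d$ is the bundle an agent gets by reporting $u$ minus the bundle she gets by reporting $u'$. Truthfulness gives $d\cdot u\ge0\ge d\cdot u'$. So either $d=0$, or the wall normal to $d$ separates $u$ from $u'$.

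It follows that $f$ and $\Delta$ depend only on the cells of their arguments, and we now treat them as functions of cells. Adding the two vectors above shows that if $U,U'$ are adjacent across $H$, then
\begin{equation}\label{eq:wall}
\Delta(U,V)-\Delta(U',V)\in H^\perp\qquad\text{for every cell }V,
\end{equation}
where $H^\perp$ is the line normal to $H$. By antisymmetry, the same holds for a crossing in the second argument.

\medskip\noindent\textbf{Crossing Two Walls.}
Fix $U,U'$ adjacent across $H$, and let $J(V)=\Delta(U,V)-\Delta(U',V)$. We claim that $J$ is constant.

Suppose $V,V'$ are adjacent across a wall $K\ne H$. By \eqref{eq:wall}, $J(V)-J(V')$ lies in $H^\perp$. It also equals
\[
\bigl[\Delta(U,V)-\Delta(U,V')\bigr]-\bigl[\Delta(U',V)-\Delta(U',V')\bigr],
\]
which lies in $K^\perp$. Since $H^\perp\cap K^\perp=\{0\}$, we get $J(V)=J(V')$.

Every cell $V$ is on the same side of $H$ as one of $U,U'$, and is joined to that cell by a walk that does not cross $H$. Hence $J(V)$ equals $J(U)$ or $J(U')$. These two values agree, because
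\[
J(U)=-\Delta(U',U)=\Delta(U,U')=J(U').
\]
This proves the claim.

\medskip\noindent\textbf{Summing Along a Walk.}
Now let $U,U'$ be arbitrary cells. Summing the claim along a walk from $U$ to $U'$ shows that $\Delta(U,V)-\Delta(U',V)$ does not depend on $V$. Its value at $V=U'$ is $\Delta(U,U')$. So if we fix any cell $V_0$ and put $\chi(U)=\Delta(U,V_0)$, then $\Delta(U,U')=\chi(U)-\chi(U')$.

Each coordinate of $\chi$ takes integer values, and any two of these differ by at most $1$ because $\Delta\in\{-1,0,1\}^m$. Subtracting from each coordinate its minimum makes $\chi$ take values in $\{0,1\}^m$ and preserves the identity.
\end{proof}

\begin{proposition}\label{prop:upper}
For every valid $\D$, every $m\ge1$, and every DSIC mechanism $f$ for two agents,
\[
\sw(f)\le m\,\E[\max(X,\mu)].
\]
\end{proposition}

\begin{proof}
The values are independent and atomless, so $u$ and $v$ are almost surely generic. Since $u$ and $v$ are i.i.d., we have $\E[v\cdot f(u,v)]=\E[u\cdot f(v,u)]$ and $\E[u\cdot\chi(v)]=\mu\,\E[\one\cdot\chi(u)]$. By Lemma~\ref{lem:swap},
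\begin{align*}
\sw(f)&=m\mu+\E\bigl[u\cdot(f(u,v)-f(v,u))\bigr]\\
&=m\mu+\sum_{j=1}^m\E\bigl[(u_j-\mu)\,\chi_j(u)\bigr]\\
&\le m\mu+m\,\E[(X-\mu)^+]=m\,\E[\max(X,\mu)].\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
We use the distribution of \citet{HPZ26}. Let $q=2-\sqrt2$ and $0<p<1-q$. Let $Y$ take the values $0$, $1$, and $(1-q)/p$ with probabilities $1-q-p$, $q$, and $p$. Then $\E[Y]=1$ and $\E[\max(Y,1)]=2-q-p$. For an independent copy $Y'$,
\[
\E[\min(Y,Y')]=(q+p)^2+p^2\Bigl(\frac{1-q}{p}-1\Bigr)=q^2+pq+p\le q^2+2p.
\]
Let $\D$ be the law of $Y$ plus independent uniform noise on $[0,p]$. This distribution is valid, and
\[
\E[\max(X,\mu)]\le\E[\max(Y,1)]+p=\sqrt2,
\qquad
\OPT\ge\E[\max(Y,Y')]\ge2-q^2-2p.
\]
Since $2-q^2=4\sqrt2-4$, Proposition~\ref{prop:upper} shows that every DSIC mechanism, for every $m$, has approximation ratio at most
\[
\frac{\sqrt2}{4\sqrt2-4-2p}.
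\]
This tends to $\alpha$ as $p\to0$, so it is below $\alpha+\varepsilon$ for small $p$.
\end{proof}

\paragraph{A Matching Bound.}
For $r\in(0,1)$, the \emph{Pick-$r$} mechanism gives agent~1 the $\lfloor rm\rfloor$ items with her highest reports, breaking ties by index. Agent~2 gets the others. This is DSIC, because agent~1 chooses from a fixed menu and agent~2's report is ignored. Let $r_0=1-1/\sqrt2$.

\begin{proposition}\label{prop:match}
For two agents and every valid $\D$, Pick-$r_0$ achieves an $\alpha$-approximation for all sufficiently large $m$ (depending on $\D$).
\end{proposition}

Rescale $\D$ to be supported in $[0,1]$, and let $S(t)=\Pr[X>t]$. This function is continuous, with $S(0)=1$ and $S(1)=0$. We have $\mu=\int_0^1S$ and $\OPT=\int_0^1(2S-S^2)$. Define the continuous functions
\[
L(r)=\int_0^1(S(t)-r)^+\,dt,\qquad W(r)=(2-r)\mu-L(r).
\]
The quantity $L(r)$ measures agent~1's value for the items she leaves behind. It controls welfare, envy, and the benchmark at once.

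\begin{lemma}\label{lem:pick}
For every valid $\D$ and every $r\in(0,1)$, the following hold.
\begin{enumerate}
\item The expected welfare per item of Pick-$r$ tends to $W(r)$ as $m\to\infty$.
\item If $r<1/2$ and $L(r)<\mu/2$, then Pick-$r$ is envy-free with high probability.
\item $\OPT<2\mu-4rL(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\tau$ with $S(\tau)=r$. Then
\begin{equation}\label{eq:L}
L(r)=\int_0^\tau\Pr[t<X\le\tau]\,dt=\E[X;\,X\le\tau].
\end{equation}
Agent~1's bundle and the set $\{j:u_j>\tau\}$ are nested, since both are initial segments of her ranking. By the law of large numbers, their sizes differ by $o(m)$ in probability. Values are bounded, so a second use of the law of large numbers shows that her values for her own bundle and for the other bundle, divided by $m$, converge in probability to $\mu-L(r)$ and $L(r)$.

Agent~2's values are independent of the allocation, so her corresponding limits are $(1-r)\mu$ and $r\mu$. Comparing each agent's two limits gives (2). Adding their limits for their own bundles gives (1), by bounded convergence.

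For (3), note that $y^2\ge4r(y-r)^+$ for all $y\ge0$. This is trivial for $y\le r$, and for $y>r$ it says $(y-2r)^2\ge0$. It is strict for $0<y<r$, and by continuity $S$ takes such values on an interval. Hence $\int_0^1S^2>4rL(r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
We have $2\alpha=2-r_0$ and $4\alpha r_0=1$. Multiplying part~(3) of Lemma~\ref{lem:pick} by $\alpha$ therefore gives
\[
\alpha\,\OPT<(2-r_0)\mu-L(r_0)=W(r_0).
\]
The claim follows from part~(1).
\end{proof}

\paragraph{Incorporating Fairness.}
Under Pick-$r_0$, agent~1 receives fewer than a third of the items and may be envious. In that case we raise $r$ just past the point where her envy disappears.

\begin{theorem}\label{thm:ef}
For two agents and every valid $\D$, there is an $r\in[r_0,1/2)$, depending only on $\D$, such that the DSIC mechanism Pick-$r$ is envy-free with high probability and achieves an $\alpha$-approximation for all sufficiently large $m$.
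\end{theorem}

\begin{proof}
If $L(r_0)<\mu/2$, take $r=r_0$ and apply Proposition~\ref{prop:match} and part~(2) of Lemma~\ref{lem:pick}.

Now suppose $L(r_0)\ge\mu/2$. On $[0,1]$ we have $(y-1/2)^+\le y/2$, strictly in the interior, so $L(1/2)<\mu/2$. By continuity there is a $\rho\in[r_0,1/2)$ with $L(\rho)=\mu/2$ and $L<\mu/2$ on $(\rho,1/2]$. Part~(3) of Lemma~\ref{lem:pick} gives
\[
\frac{W(\rho)}{\OPT}>\frac{3/2-\rho}{2-2\rho}=\frac12+\frac1{4(1-\rho)}\ge\frac12+\frac1{4(1-r_0)}=\alpha.
\]
So any $r\in(\rho,1/2)$ close enough to $\rho$ satisfies both $W(r)>\alpha\,\OPT$ and $L(r)<\mu/2$. Parts~(1) and~(2) finish the proof.
\end{proof}

\subsection{Connection to Prophet Inequalities}

Consider a gambler who sees $X$ and must either keep it or take the unseen $X'$ instead. Her optimal expected reward is $\E[\max(X,\mu)]$. \citet{HPZ26} showed that Pick-$r$ mechanisms correspond to the gambler's threshold rules. Proposition~\ref{prop:upper} adds that no other DSIC mechanism can do better than the gambler, on any valid distribution.

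\begin{corollary}\label{cor:exact}
For two agents and every valid $\D$, the largest expected welfare per item of a DSIC mechanism tends to $\E[\max(X,\mu)]$ as $m\to\infty$. Pick-$r$ with $r=\Pr[X>\mu]$ attains this limit.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. The stated $r$ lies in $(0,1)$, and taking $\tau=\mu$ in \eqref{eq:L} gives $W(r)=\E[X;\,X>\mu]+(1-r)\mu=\E[\max(X,\mu)]$. Now apply part~(1) of Lemma~\ref{lem:pick}.
\end{proof}

\section{Discussion}

For two identically distributed agents, one identity replaces the classification of DSIC mechanisms in the analysis of expected welfare. We close with two directions that the argument does not settle.

\paragraph{More Than Two Agents.}
We used the fact that one agent's bundle determines the whole allocation. With three agents, or if items may be discarded, a report can change someone else's bundle without changing the reporter's own. The derivation of \eqref{eq:wall} then breaks down. Our proof therefore does not answer the question of \citet{HPZ26} about the optimal DSIC ratio for more agents.

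\paragraph{Randomized Mechanisms.}
By averaging, Proposition~\ref{prop:upper} and Theorem~\ref{thm:neg} also hold for report-independent lotteries over deterministic DSIC mechanisms. A mechanism that is only truthful in expectation may use infinitely many fractional allocations, so it need not be governed by finitely many walls. We make no claim about such mechanisms.

\end{document}
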